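\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[capitalize,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Sublinear-Time Gossip Algorithms\\ for Rank-Based Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank tests and $L$-statistics protect a decentralized system against corrupted data, but they cost far more than a mean. The usual approach ranks the $n$ observations first, and known gossip algorithms need order $n$ exchanges per node or more to do so exactly, even on the complete graph. We show that this step can be bypassed. On every connected graph, an asynchronous algorithm with polylogarithmic memory computes \emph{any} rank-based statistic exactly, with high probability, in the time of $\tilde\bigO(n^{6/7})$ runs of gossip averaging. For the Wilcoxon statistic, $\tilde\bigO(n^{3/4})$ runs suffice, and the root mean square error after $t$ iterations decays as $t^{-3/2}$. We also prove lower bounds for comparison-based algorithms. On the complete graph, algorithms that circulate observations by swapping cannot beat the rate $1/t$ or linear time. Up to logarithmic factors, no algorithm with polylogarithmic memory can beat the rate $t^{-2}$ or time $\sqrt n$.
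\end{abstract}

\section{Introduction}

Networks of sensors and edge devices must often draw conclusions from data that are never gathered in one place. Gossip algorithms do this through random exchanges between neighbors. On a network with $n$ nodes and spectral gap $c$, they compute a mean to high precision in $\bigO(\log n/c)$ iterations \cite{boyd}, a duration that we call one \emph{averaging time}. A single faulty reading can ruin a mean, however, and robust inference therefore relies on ranks. It is natural to ask how many averaging times this robustness costs.

Van Elst, Colin and Cl\'emen\c{c}on \cite{async,robust} proposed gossip algorithms for the class of statistics $\sum_k f(r_k)g(X_k)$, where $r_k$ is the rank of the observation $X_k$. Their nodes swap copies of the observations, estimate their own ranks with the \textsc{GoRank} algorithm, and average the resulting scores. They bound the rank error by $\bigO(1/\sqrt{t})$ and the bias of the Wilcoxon estimate by $\bigO(1/t)$. Gossip algorithms for $U$-statistics use the same swaps \cite{gosta,pairwise}. On the complete graph, one exact quantile can be found in $\bigO(\log n)$ exchanges per node \cite{hms}, improving on \cite{kempe}. For the exact ranks of all nodes, Haeupler, Mohapatra and Su \cite{hms} note that nothing better than $\bigO(n)$ is known, and they consider an improvement unlikely.

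A rank-based statistic is a single number, and no node has to learn its own rank for this number to be known. We use this freedom to break the linear barrier. We treat one block of consecutive order statistics at a time and fill the network with copies of it. Random encounters between copies write the rank of each observation on its copies. The resulting scores can be summed accurately enough for rounding to remove all the noise.

Several ingredients come from earlier work. Selection by gossip is due to Kempe, Dobra and Gehrke \cite{kempe}. Values are duplicated into idle nodes in \cite{hms}, and Su and Vu \cite{suvu} combine duplication with collisions to approximate frequency moments. The exponent $3/2$ also governs the two-party communication needed to estimate $\Prob(X\ge Y)$ \cite{gopalan}. The need to compare adjacent values is used in \cite{selective} to bound protocols whose keys never move. Finally, sorting is fast on well-connected graphs when every node can use all of its edges at every step \cite{suvu}. That method routes along chosen edges, which gossip on a dense graph rarely activates.

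Our contributions are the following.

\noindent $\bullet$ We compute every rank-based statistic exactly in $\tilde\bigO(n^{6/7})$ averaging times, on every connected graph, with anonymous nodes, polylogarithmic memory and no global clock (\cref{thm:general}). To our knowledge, no sublinear bound was known in this setting, even for the Wilcoxon statistic on the complete graph.\\
\noindent $\bullet$ For the Wilcoxon statistic, we obtain a root mean square error of $\tilde\bigO((n/ct)^{3/2})$, and the exact value in $\tilde\bigO(n^{3/4})$ averaging times (\cref{thm:wilcoxon}).\\
\noindent $\bullet$ We prove lower bounds for comparison-based algorithms (\cref{thm:lower}). On the complete graph, both results above are out of reach without extensive copying. Even with copying, rank tests need $\tilde\Omega(\sqrt n)$ averaging times under polylogarithmic memory, so they are polynomially harder than means and trimmed means.\\
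\noindent $\bullet$ We analyze on every graph a sorting rule that makes no copies (\cref{thm:sort}). It attains the corresponding lower bound on the complete graph up to a logarithm.

Section II describes the model, and Section III provides the basic operations. Section IV treats the Wilcoxon statistic and Section V the general case. Section VI contains the lower bounds. The longer proofs are in the technical appendix.

\section{Preliminaries}

This section fixes the notation, the communication model and the statistics to be computed.

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and use $\Ind$ for indicators. The vectors $\mathbf e_k$ form the canonical basis of $\mathbb R^n$, $\mathbf I$ is the identity matrix, and $\mathbf J$ is the matrix with all entries $1/n$. The Frobenius norm is $\|\cdot\|_F$, and $*$ denotes convolution of sequences. The symbols $\tilde\bigO$ and $\tilde\Omega$ hide powers of $\log n$. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-a}$ for large $n$, where $a$ is any fixed constant. Hidden constants may depend on $a$, but not on the graph or the data.

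\paragraph{Setup} We use the asynchronous model of \cite{boyd,async} on a connected graph $\mathcal G=([n],E)$ with degrees $d_k$. At each iteration, a uniformly random node wakes up and exchanges messages with a uniformly random neighbor. The edge $e=\{i,j\}$ is thus active with probability $p_e=(1/d_i+1/d_j)/n$. Let
\[
\mathbf L=\sum_{e\in E}p_e\mathbf L_e,\qquad \mathbf L_e=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,
\]
and let $c$ be the second smallest eigenvalue of $\mathbf L$. We have $n^{-4}\le c\le 4/n$, because $p_e\ge n^{-2}$, $\mathcal G$ is connected and $\operatorname{tr}\mathbf L=2$. On the complete graph, $c=2/(n-1)$.

Node $k$ holds an observation $X_k$, and there are no ties. In a two-sample problem, $X_k$ carries a label $b_k\in\{0,1\}$. A \emph{word} is one observation or $\bigO(\log n)$ bits. Nodes have private randomness, count their own wake-ups, and know $n$ and $c$. A known lower bound on $c$ may replace $c$ throughout. The data are arbitrary, and all nodes follow the protocol.

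\paragraph{Rank-based Statistics} Every node must output
\begin{equation}\label{eq:stat}
T_n=\sum_{k=1}^n F(r_k,X_k),\qquad r_k=\sum_{l=1}^n\Ind_{\{X_l\le X_k\}},
\end{equation}
where $F$ is a known function whose values are nonnegative integers of $\bigO(\log n)$ bits. After shifting and scaling, this covers any product $f(r)g(x)$ stored in fixed point, and hence linear rank statistics and $L$-statistics. No regularity of $F$ is assumed. The Wilcoxon statistic is $t_n=\sum_k r_kb_k$.

\section{Rounds Without a Global Clock}

In this section, we reduce asynchronous gossip on any graph to a simpler model. A \emph{token} is a record of $\bigO(1)$ words. An \emph{ideal round} offers three operations.

\noindent $\bullet$ \textsc{Sum}: each node supplies a vector of $\bigO(\log n)$ integers of size $n^{\bigO(1)}$, and all nodes learn the sum of these vectors.\\
\noindent $\bullet$ \textsc{Min}: nodes supply words with distinct priorities, and all nodes learn the word with the smallest priority.\\
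\noindent $\bullet$ \textsc{Scatter}: nodes supply tokens, and each of these moves to an independent, uniformly random node.

\begin{lemma}\label{lem:rounds}
Consider an algorithm with $Q\le n^2$ ideal rounds, in which each node supplies at most $\ell$ tokens per round, where $\log n\le\ell\le n$. It has an asynchronous implementation on $\mathcal G$ that uses $\bigO(\ell)$ additional words per node. The two can be coupled so that, w.h.p., their outputs agree and the implementation ends within $\bigO(Q\log n/c)$ iterations.
\end{lemma}

The proof is in the technical appendix. From these operations we build two subroutines.

\textsc{Select}$(r)$ gives every node the observation of rank $r$, as in \cite{kempe}. Initially all observations are candidates. The candidates draw random priorities of $\bigO(\log n)$ bits, which are distinct w.h.p. Then \textsc{Min} yields a uniform pivot, \textsc{Sum} yields its rank, and the candidates that this rules out withdraw. With probability at least $1/2$, such a step ends the search or removes a quarter of the candidates. Hence $\bigO(\log n)$ rounds suffice w.h.p.

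\textsc{Copy}$(N)$, for $N$ a power of two, consists of $\log_2N$ rounds in which every token is duplicated and all tokens are scattered. It multiplies the number of tokens of each kind by \emph{exactly} $N$.

We never scatter more than $n$ tokens at once. By Chernoff's bound, each node then receives $\bigO(\log n)$ tokens w.h.p. We may therefore analyze the \emph{ideal run}, in which rounds are ideal, \textsc{Select} never fails and memory never overflows. The actual run agrees with it w.h.p.

\begin{remark}\label{rem:trim}
Two calls to \textsc{Select} and one \textsc{Sum} give the exact trimmed mean of fixed-point data in $\bigO(\log^2n/c)$ iterations. A score $f$ that changes at every rank would need $n$ calls. This is the cost that we now reduce.
\end{remark}

\section{Faster Gossip for the Wilcoxon Statistic}

In this section, we present \textsc{GoCount} (\cref{alg:count}), which shows the effect of copying in its simplest form. Fix $m\in[n]$. For $0\le j<\lceil n/m\rceil$, define the \emph{block} $\mathcal B_j=\{k: jm<r_k\le (j+1)m\}$. After \textsc{Select} has been applied to its boundaries, each node knows whether it belongs to $\mathcal B_j$. We have
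\begin{equation}\label{eq:blocks}
t_n=\sum_j\Big((jm+1)\sum_{k\in\mathcal B_j}b_k+U_j\Big),
\end{equation}
where $U_j=\sum_{k,l\in\mathcal B_j}b_k\Ind_{\{X_l<X_k\}}$. Only $U_j$ has to be estimated, and the whole network works on one $U_j$ at a time.

\begin{algorithm}[htbp]
\caption{GoCount}\label{alg:count}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Block size $m$.
\STATE \textbf{Init:} $Z\gets0$; $N\gets$ largest power of two with $Nm\le n$.
\FOR{$j=0,\dots,\lceil n/m\rceil-1$}
\STATE Identify $\mathcal B_j$ with \textsc{Select}.
\STATE Using \textsc{Sum}, set $Z\gets Z+(jm+1)\sum_{k\in\mathcal B_j}b_k$.
\STATE Each $k\in\mathcal B_j$ creates a token $X_k$.
\STATE Run \textsc{Copy}$(N)$, then \textsc{Scatter}.
\STATE Using \textsc{Sum}, find the number $C_j$ of token pairs $(X_k,X_l)$ at a common node with $b_k=1$ and $X_l<X_k$.
\STATE Set $Z\gets Z+nC_j/N^2$ and delete all tokens.
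\ENDFOR
\STATE \textbf{Output:} $Z$, clipped to $[0,n^2]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Wilcoxon Statistic]\label{thm:wilcoxon}
For every $a>0$ there is a constant $C$ such that the following hold on every connected graph, with $\bigO(\log n)$ words per node.

(i) For $t\ge C\log^2n/c$ and a block size chosen from $t$, the output $Z_k(t)$ of any node after $t$ iterations satisfies
\[
\E\big[(Z_k(t)-t_n)^2\big]^{1/2}\le C\Big(\frac{n\log^2n}{ct}\Big)^{3/2}+n^{-a}.
\]

(ii) All nodes can obtain $t_n$ exactly, w.h.p., within $Cn^{3/4}\log^2n/c$ iterations.
\end{theorem}

\begin{proof}
In the ideal run, $C_j$ is a sum of $N^2U_j$ indicators of mean $1/n$, indexed by distinct pairs of tokens. Two distinct pairs share at most one token, and positions are independent and uniform. The indicators are therefore pairwise independent. Since $U_j\le m^2/2$ and $N>n/(2m)$, the estimate $\hat U_j=nC_j/N^2$ satisfies
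\begin{equation}\label{eq:var}
\E[\hat U_j]=U_j,\qquad \operatorname{Var}(\hat U_j)\le\frac{nU_j}{N^2}\le\frac{2m^4}{n}.
\end{equation}

(i) There are at most $2n/m$ blocks and their estimates are independent. By \eqref{eq:blocks}, the mean square error is at most $4m^3$, and it is zero if $m=1$. Each block takes $\bigO(\log n)$ rounds. By \cref{lem:rounds}, the run lasts at most $C'n\log^2n/(cm)$ iterations w.h.p., for some constant $C'$. Take $m=\lceil C'n\log^2n/(ct)\rceil$, which is at most $n$ if $C\ge C'$. A node that has not finished outputs $0$. We make the failure probability at most $n^{-2a-4}$, so that failures add at most $n^{-2a}$ to the mean square error.

(ii) Take $m=\lfloor n^{1/4}/3\rfloor$. By \eqref{eq:var} and Chebyshev's inequality, $|\hat U_j-U_j|<1/2$ with probability at least $1-8/81$. Scatter and count $\bigO(\log n)$ times, and round the median of the estimates to the nearest integer. W.h.p., this gives $U_j$ exactly for every $j$, still in $\bigO(\log n)$ rounds per block.
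\end{proof}

\begin{remark}
For samples of comparable sizes, the null standard deviation of $t_n$ has order $n^{3/2}$. Part (i) thus estimates the $z$-score of the test with error $\tilde\bigO((ct)^{-3/2})$. Part (ii), applied to each binary digit of $g$, also computes $\sum_kr_kg(X_k)$, and hence Gini's mean difference.
\end{remark}

\section{Exact Gossip for All Rank-based Statistics}

In this section, we prove our main result.

\begin{theorem}[Exact Computation in Sublinear Time]\label{thm:general}
On every connected graph, and for every statistic of the form \eqref{eq:stat}, there is an asynchronous gossip algorithm with $\bigO(\log^2n)$ words per node in which, w.h.p., all nodes output $T_n$ exactly within
\[
\bigO\big(n^{6/7}\log^5n\,/\,c\big)
\]
iterations.
\end{theorem}

For an arbitrary $F$, pair counts no longer suffice, since $F$ must be evaluated at the exact rank. Consider a block with ranks $r_0+1,\dots,r_0+m$. The rank of an observation $x$ in this block is determined by about $m^2\log m$ comparisons with random members of the block. A single token has no time to make that many. Instead, each copy of $x$ makes one comparison, and copies of $x$ that meet add up their counts. The number of comparisons behind a token then doubles at each level, so $\bigO(\log m)$ levels are enough.

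This procedure, \textsc{GoMerge}, is given in \cref{alg:merge}. It uses powers of two $N$, $N'$ and $D=2^H$ such that
\begin{gather*}
\frac n{16m}<N\le\frac n{8m},\qquad \frac nN\le N'<\frac{2n}N,\\
2m^2\log(16m)\le D<4m^2\log(16m).
\end{gather*}
We set $\gamma=n/(NN')\in(1/2,1]$. We write $\hat r(s)$ for an element of $[m]$ nearest to $ms/D$, and $F_i$ for the $i$th binary digit of $F$. The target is the integer
\[
\Sigma_i=\sum_{k:\ r_0<r_k\le r_0+m}F_i(r_k,X_k).
\]

\begin{algorithm}[htbp]
\caption{GoMerge (one trial on one block)}\label{alg:merge}
\begin{algorithmic}[1]
\STATE \textbf{Init:} Each node of the block creates a token holding its observation. Run \textsc{Copy}$(N)$.
\FOR{$h=0,\dots,H$}
\STATE Replace each token by a left copy and a right copy, and run \textsc{Scatter}.
\FOR{each left token and right token at a common node}
\STATE If $h=0$ and they are $x$ and $y$: with probability $\gamma/m$, create $(x,\Ind_{\{y\le x\}})$.
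\STATE If $h\ge1$ and they are $(x,s)$ and $(x,s')$ with the same $x$: with probability $\gamma$, create $(x,s+s')$.
\ENDFOR
\STATE Delete the old tokens. Count the new ones with \textsc{Sum}.
\STATE If there are more than $n/(2N')$, abort and output zeros. Otherwise, run \textsc{Copy}$(N')$.
\ENDFOR
\STATE For all $i$, use \textsc{Sum} to add $F_i(r_0+\hat r(s),x)$ over all tokens $(x,s)$. Let $\hat\Sigma_i$ be this sum divided by $N$.
\STATE \textbf{Output:} The integers nearest to the $\hat\Sigma_i$.
\end{algorithmic}
\end{algorithm}

The difficulty is that merging is unstable. The number of encounters between copies of $x$ is quadratic in their number, so relative errors double at each level. The final sum is correct only if the observations keep almost equal weights.

To control these errors, we study the ideal run with the abort rule removed. Let $N\nu_h^x(s)$ be the number of tokens $(x,s)$ at the end of level $h$, for $0\le s\le 2^h$. If $x$ has rank $r_0+r$, put $u_x=r/m$, and let $\beta_h^x$ be the binomial distribution with parameters $2^h$ and $u_x$. Define
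\[
\mu_0^x=\beta_0^x,\qquad \mu_h^x=\nu_{h-1}^x*\nu_{h-1}^x\quad(h\ge1),
\]
and let $\zeta_h^x=\nu_h^x-\mu_h^x$ be the noise added at level $h$. Finally, put $\varepsilon^2=N'/N\le512m^2/n$. The next two lemmas are proved in the technical appendix.

\begin{lemma}\label{lem:noise}
Conditionally on the levels before $h$, the variables $\zeta_h^x(s)$, indexed by $(x,s)$, are centered and uncorrelated, with variances at most $\varepsilon^2\mu_h^x(s)$.
\end{lemma}

\begin{lemma}\label{lem:trial}
For each $i$, with probability at least $1-10^6mD^2\varepsilon^2$, the trial does not abort and $|\hat\Sigma_i-\Sigma_i|<1/2$.
\end{lemma}

\begin{proof}[Proof of \cref{thm:general}]
We have
\[
mD^2\varepsilon^2=\bigO\big(m^7\log^2(16m)/n\big).
\]
Hence there is a constant $\kappa>0$ such that the failure probability in \cref{lem:trial} is at most $1/4$ for every block of size at most $m_*=\lfloor\kappa(n/\log^2n)^{1/7}\rfloor$.

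Split the data into blocks of size $m_*$, the last one possibly smaller. Identify each block in turn with \textsc{Select}, run $\bigO(\log n)$ independent trials on it, and take the median output for each $i$. W.h.p., this yields every $\Sigma_i$ of every block. Adding $\sum_i2^i\Sigma_i$ over the blocks gives $T_n$.

A trial has $\bigO(\log n)$ levels of $\bigO(\log n)$ rounds each. The total number of rounds is therefore
\[
\bigO\big((n/m_*)\log^3n\big)=\bigO\big(n^{6/7}\log^4n\big).
\]
The abort rule ensures that at most $n$ tokens are scattered at once. W.h.p., a node thus receives $\bigO(\log n)$ tokens and creates $\bigO(\log^2n)$ from them. It also stores $\bigO(\log^2n)$ trial outputs. \cref{lem:rounds} with $\ell=\bigO(\log^2n)$ concludes the proof.
\end{proof}

\begin{remark}
In the synchronous uniform gossip model of \cite{kempe,hms}, an ideal round takes polylogarithmically many steps with one-word messages. \cref{thm:wilcoxon,thm:general} therefore also give $\tilde\bigO(n^{3/4})$ and $\tilde\bigO(n^{6/7})$ steps in that model.
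\end{remark}

\section{Lower Bounds for Rank Statistics}

In this section, we show that copying is necessary for the preceding results, and we limit what it can achieve.

Two observations \emph{meet} at an iteration if each is held by at least one of the two active nodes. A \emph{comparison-based} algorithm with memory $M$ and bandwidth $B\ge1$ obeys three rules.

\noindent $\bullet$ Each node starts with its own observation and holds at most $M$ observations at any time.\\
\noindent $\bullet$ In an exchange, each node receives at most $B$ observations from its partner.\\
\noindent $\bullet$ All decisions and outputs are functions of the graph, the node identities, the labels, random coins, the edges activated so far, and the relative order of the pairs that have met.

All information other than the observations is thus free and may be shared instantly by the whole network. For rank statistics, this class contains \textsc{GoCount}, \textsc{GoMerge} and the algorithms of \cite{async,robust,gosta}. We say that an algorithm \emph{keeps $K$ copies} if no observation is ever held by more than $K$ nodes at once. \textsc{GoRank} keeps two copies.

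\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider a comparison-based algorithm run for $t\ge n$ iterations. Put $\bar p=\max_ep_e$ and $M'=\min(M,3Bt/n)$. Let $1\le\delta\le n/4$ be an integer such that
\begin{equation}\label{eq:cond}
3072\,\bar p\,BM'\delta\,t^2\le n,
\end{equation}
or such that the algorithm keeps $K$ copies and $8\bar pK^2\delta t\le1$. Let $Z$ be the output of any fixed node.

(i) On some dataset, $\E[(Z-t_n)^2]^{1/2}\ge\delta\sqrt n/6$.

(ii) For every injective score $f$, there is a dataset on which $Z\ne\sum_kf(r_k)b_k$ with probability at least $1/4$.
\end{theorem}

The proof is in the technical appendix. Part (ii) covers the Wilcoxon, van der Waerden and Savage statistics. On the complete graph, $\bar p=2/(n(n-1))$. In terms of the time per node $\bar t=t/n\ge1$, the theorem then has three consequences.

\noindent $\bullet$ With $K$ copies, exact computation needs $\bar t=\Omega(n/K^2)$. Before that time, the Wilcoxon error is $\Omega(n^{3/2}/(K^2\bar t))$. No change to the estimator built on the swaps of \textsc{GoRank} can therefore match \cref{thm:wilcoxon}.\\
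\noindent $\bullet$ With any number of copies, exact computation needs $\bar t=\Omega(\sqrt{n/(BM)})$. Before that time, the Wilcoxon error is $\Omega(n^{3/2}/(BM\bar t^{\,2}))$.\\
\noindent $\bullet$ Even with unlimited memory, exact computation needs $\bar t=\Omega((n/B^2)^{1/3})$. In contrast, the trimmed mean needs only $\bar t=\bigO(\log^2n)$ by \cref{rem:trim}.

\begin{remark}
The exponent in $\tilde\Omega(\sqrt n)$ is optimal for the class just defined. Take blocks of size $\lfloor\sqrt n\rfloor$ in \cref{alg:count}. The number of encounters between copies of two given observations of a block has mean $N^2/n\ge1/4$ and variance at most its mean. It is thus positive with probability at least $1/5$. After $\bigO(\log n)$ scatters, all pairs in the block have met w.h.p., which determines their ranks. A polynomially stronger lower bound must therefore use a limit on the information other than observations.
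\end{remark}

The bound for a constant number of copies is also nearly attained. Suppose that the nodes are numbered, and let node $k$ start with the pair $(Y_k,R_k)=(X_k,k)$. When $i$ and $j$ are active, they form
\begin{gather*}
(\min(Y_i,Y_j),\min(R_i,R_j)),\\
(\max(Y_i,Y_j),\max(R_i,R_j)),
\end{gather*}
and toss a fair coin to decide which node takes which pair. Exchanging discordant ranks goes back to \cite{chiuso}, and the complete graph is treated there and in \cite{olesker}. The analysis of a related rule, \textit{Baseline++}, on arbitrary graphs is left open in \cite{robust}. The coin makes such an analysis possible.

\begin{theorem}[Sorting Without Copies]\label{thm:sort}
Let $\rho=\max_k[\mathbf L^+]_{kk}$, where $\mathbf L^+$ is the pseudoinverse of $\mathbf L$. After $t$ iterations, $R_k$ is the rank of $Y_k$ for every $k$, except with probability at most $2n^2e^{-t/(3n\rho)}$.
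\end{theorem}

The proof is in the technical appendix. One sum of the values $F(R_k,Y_k)$ then gives $T_n$. Since $\rho\le1/c$, the rule needs $\bigO(n)$ averaging times on any graph. It is faster than \textsc{GoMerge} on some poorly connected graphs. On the two-dimensional torus, for instance, $n\rho=\bigO(\log n/c)$.

\section{Conclusion}

Every rank-based statistic can be computed exactly by asynchronous gossip in a sublinear number of averaging times, without telling any node its rank. For comparison-based algorithms with polylogarithmic memory on the complete graph, the cost of an injective score is polynomial in $n$ and strictly sublinear.

Our bounds do not match. The exponent lies between $1/2$ and $3/4$ for the Wilcoxon statistic, and between $1/2$ and $6/7$ for a general injective score. The best convergence rate for the Wilcoxon statistic lies between $t^{-3/2}$ and $t^{-2}$. The lower bounds do not cover algorithms that compute on the digits of the observations. Finally, the constants in \cref{thm:general} are large and we report no experiments, so that theorem should be read as a complexity result.

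\section{Technical Appendix}

We first justify the ideal rounds, then analyze \textsc{GoMerge}, and finally prove the results of Section VI.

\subsection{Proof of \cref{lem:rounds}}

The construction combines a phase clock, in the spirit of \cite{clock}, with the known duality between averaging and random splitting of tokens \cite{dual}. Random walks are used for a similar emulation in \cite{suvu}.

\begin{proof}
Let $A$ be a large constant, $\tau=\lceil A\log n/c\rceil$ and $\lambda=\lceil8\tau/n\rceil$. Note that $\tau/n\ge(A/4)\log n$.

\emph{Implementation.} Each node stores a round number, initially $1$, and counts its wake-ups since it entered that round. When two nodes are active, the one that lags first enters the round of the other. They then average their \textsc{Sum} registers and both keep the \textsc{Min} word of smaller priority. Each scattered token that they hold goes to one of them, chosen by an independent fair coin. Finally, the node that woke up enters the next round if its counter has reached $\lambda$.

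On leaving a round, a node reads its results, multiplying each \textsc{Sum} register by $n$ and rounding. It performs its local computation and loads its inputs for the next round. Round numbers depend only on the schedule of activations.

\emph{Good schedules.} Consider a window $I$ of $\tau$ iterations that starts at a stopping time. Let $\mathbf W_I$ be the ordered product of its averaging matrices $\mathbf I-\mathbf L_e/2$. These are independent orthogonal projections with mean $\mathbf I-\mathbf L/2$. Each one multiplies the expected squared norm of a centered vector by at most $1-c/2$, so
\[
\E\|\mathbf W_I-\mathbf J\|_F^2\le n(1-c/2)^\tau\le n^{1-A/2}.
\]
Hence $\|\mathbf W_I-\mathbf J\|_F\le\eta:=n^{-A/8}$, except with probability at most $n^{1-A/4}$.

Let $s_q$ be the first time at which some node is in round $q$. Put $I_1=(s_q,s_q+\tau]$ and $I_2=(s_q+\tau,s_q+2\tau]$. Call round $q$ \emph{good} if the following hold:

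\noindent $\bullet$ the bound $\|\mathbf W_I-\mathbf J\|_F\le\eta$ holds for $I_1$ and $I_2$;\\
\noindent $\bullet$ every node wakes fewer than $\lambda$ times in $I_1\cup I_2$;\\
\noindent $\bullet$ every node wakes at least $\lambda$ times in $(s_q,s_q+20\tau]$.

By Chernoff's bound and a union bound, rounds $1,\dots,Q+1$ are all good w.h.p. if $A$ is large. Fix such a schedule. Then $s_q+2\tau<s_{q+1}\le s_q+20\tau$.

All entries of $\mathbf W_{I_1}$ are positive, so a chain of exchanges within $I_1$ leads from any node to any other. Every node is therefore in round $q$ throughout $I_2$. In particular, no node skips a round, and all nodes finish within $21Q\tau$ iterations.

\emph{Results of a round.} Exchanges occur only between nodes in the same round. The values read at the end of round $q$ are thus obtained from the loaded values by the product $\mathbf P$ of the averaging matrices of that round. We have $\mathbf P=\mathbf P'\mathbf W_{I_2}\mathbf P''$ with $\mathbf P'$ and $\mathbf P''$ doubly stochastic, so $\|\mathbf P-\mathbf J\|_F\le\eta$.

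Since $\mathbf P$ is positive, \textsc{Min} is correct. For large $A$, each sum has error less than $1/4$ before rounding. A round contains at most $21\tau$ exchanges, so registers with precision $1/(100n\tau)$ add a further error less than $1/4$. Such registers take $\bigO(\log n)$ bits, and \textsc{Sum} is exact.

Given the schedule and the inputs of the round, tokens move independently. A token loaded at $u$ ends at $v$ with probability $\mathbf P_{vu}$, and this law is within $n\eta$ of uniform in total variation. There are at most $Qn\ell\le n^4$ tokens over all rounds. Their destinations can thus be coupled with the ideal ones, round by round, with failure probability at most $n^5\eta$.

\emph{Memory.} At any moment of the round, the number of its tokens at a node is a sum of independent Bernoulli variables. Its mean is at most $\ell$, because partial products of averaging matrices are doubly stochastic. For $A\ge6$, it exceeds $A\ell$ with probability at most $2^{-A\ell}$. A union bound over nodes and iterations shows that a buffer of $A\ell$ tokens suffices w.h.p. Any surplus is dropped.
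\end{proof}

\subsection{Proof of \cref{lem:noise}}

\begin{proof}
For each pair of a left token and a right token, consider the indicator that it creates a new token. As in the proof of \cref{thm:wilcoxon}, these indicators are pairwise independent. After \textsc{Copy}$(N')$, each creation of $(x,s)$ adds $N'/N=\varepsilon^2$ to $\nu_h^x(s)$.

For $h=0$, exactly $mN^2\beta_0^x(s)$ pairs can create $(x,s)$. Each does so with probability $\gamma/(mn)=1/(mNN')$. For $h\ge1$, there are $N^2\mu_h^x(s)$ such pairs, each with probability $\gamma/n=1/(NN')$.

In both cases, $\nu_h^x(s)$ has mean $\mu_h^x(s)$ and variance at most $\varepsilon^2\mu_h^x(s)$. Different values of $(x,s)$ involve disjoint sets of pairs, so the variables are uncorrelated.
\end{proof}

\subsection{Proof of \cref{lem:trial}}

\begin{proof}
Let $\Delta_h^x=\nu_h^x-\beta_h^x$. Then $\Delta_0^x=\zeta_0^x$. Since $\beta_h^x=\beta_{h-1}^x*\beta_{h-1}^x$, we have for $h\ge1$
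\begin{equation}\label{eq:rec}
\Delta_h^x=2\beta_{h-1}^x*\Delta_{h-1}^x+\Delta_{h-1}^x*\Delta_{h-1}^x+\zeta_h^x.
\end{equation}

\emph{Step 1: the errors stay small.} Define
\[
\alpha_h=\Big(\sum_x\|\Delta_h^x\|_1^2\Big)^{1/2},\quad z_h=\Big(\sum_x\|\zeta_h^x\|_1^2\Big)^{1/2}.
\]
By \eqref{eq:rec}, $\alpha_h\le2\alpha_{h-1}+\alpha_{h-1}^2+z_h$. Therefore $1+\alpha_h\le(1+\alpha_{h-1})^2(1+z_h)$, and
\[
\log(1+\alpha_h)\le\sum_{j=0}^h2^{h-j}z_j.
\]
Put $\omega=1/(100D)$. Let $\mathcal E_h$ be the event that $z_j\le\omega(3/2)^j$ for all $j\le h$, with $\mathcal E_{-1}$ the sure event. On $\mathcal E_h$, the last sum is at most $4\omega2^h\le1/25$, so
\begin{equation}\label{eq:alpha}
\alpha_h\le5\omega2^h\le1/20.
\end{equation}

On $\mathcal E_{h-1}$, it follows that $\|\mu_h^x\|_1\le4$ for every $x$. The support of $\zeta_h^x$ has at most $2^h+1$ points. By the Cauchy--Schwarz inequality and \cref{lem:noise},
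\[
\E[z_h^2\,\Ind_{\mathcal E_{h-1}}]\le(2^h+1)\,4m\varepsilon^2\le8\cdot2^hm\varepsilon^2.
\]
Markov's inequality, summed over $h$, gives
\begin{equation}\label{eq:bad}
\Prob(\mathcal E_H^c)\le\frac{8m\varepsilon^2}{\omega^2}\sum_{h\ge0}\Big(\frac89\Big)^h=72\cdot10^4\,mD^2\varepsilon^2.
\end{equation}
On $\mathcal E_H$, each level ends with at most $2mN\le n/4$ tokens. It thus creates at most $n/(4N')$ tokens before copying, and the abort rule is never triggered.

\emph{Step 2: the linear errors cancel across observations.} Unrolling \eqref{eq:rec} gives
\[
\Delta_H^x=\sum_{h=0}^H2^{H-h}\,\pi_h^x*\big(\zeta_h^x+\Delta_{h-1}^x*\Delta_{h-1}^x\big),
\]
where $\Delta_{-1}^x=0$ and $\pi_h^x$ is the binomial distribution with parameters $D-2^h$ and $u_x$. Let $\psi^x(s)=F_i(r_0+\hat r(s),x)\in\{0,1\}$, so that $\hat\Sigma_i=\sum_x\langle\psi^x,\nu_H^x\rangle$. Write
\[
\sum_x\langle\psi^x,\Delta_H^x\rangle=\mathcal L+\mathcal Q,
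\]
where $\mathcal L$ collects the terms in $\zeta$ and $\mathcal Q$ the quadratic terms. On $\mathcal E_H$, \eqref{eq:alpha} yields
\[
|\mathcal Q|\le\sum_{h=1}^H2^{H-h}\alpha_{h-1}^2\le\frac{25}2\,\omega^2D^2=\frac1{800}.
\]
On the same event, $\mathcal L$ equals
\[
\mathcal L'=\sum_{h=0}^H2^{H-h}\,\Ind_{\mathcal E_{h-1}}\sum_{x,s}\psi_h^x(s)\zeta_h^x(s),
\]
where $\psi_h^x(s)=\sum_{s'}\pi_h^x(s')\psi^x(s+s')$ is deterministic and lies in $[0,1]$. By \cref{lem:noise}, the terms indexed by $h$ are martingale differences, and
\[
\E[\mathcal L'^2]\le\sum_{h=0}^H4^{H-h}\cdot4m\varepsilon^2\le6mD^2\varepsilon^2.
\]
Hence $|\mathcal L'|\le1/4$, except with probability at most $96mD^2\varepsilon^2$.

\emph{Step 3: binomial counts identify the rank.} Let $s$ have law $\beta_H^x$. If $|s/D-u_x|<1/(2m)$, then $r_0+\hat r(s)$ is the rank of $x$. By Hoeffding's inequality, this fails with probability at most $2e^{-D/(2m^2)}\le1/(8m)$. Therefore
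\[
\Big|\sum_x\langle\psi^x,\beta_H^x\rangle-\Sigma_i\Big|\le\frac18.
\]

On $\mathcal E_H\cap\{|\mathcal L'|\le1/4\}$, the total error is at most $1/800+1/4+1/8<1/2$. By \eqref{eq:bad} and Step 2, this event has the stated probability.
\end{proof}

\subsection{Proof of \cref{thm:lower}}

\begin{proof}
\emph{A random dataset.} Form $\lfloor n/(2\delta)\rfloor$ groups of nodes. Each has $\delta$ \emph{free} observations with label $1$ and $\delta$ \emph{fixed} observations with label $0$. The groups occupy consecutive intervals of ranks in a given order. The remaining observations have label $0$ and the highest ranks, also in a given order. The number of free observations is $n_1\ge n/2-\delta\ge n/4$.

Draw an independent fair bit $\theta_k$ for each free observation $X_k$. Place $X_k$ above all fixed observations of its group if $\theta_k=1$, and below them otherwise. Break the remaining ties by node index. Counting the pairs in which a free observation exceeds one of label $0$ gives
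\begin{equation}\label{eq:hard}
t_n=\mathrm{const}+\delta\sum_k\theta_k.
\end{equation}

Call $k$ \emph{exposed} once $X_k$ has met another member of its group $\Gamma(k)$. The order of two observations from different groups is known in advance. Within a group, it depends only on their own bits. For a fixed schedule and fixed coins, the execution is therefore a decision tree that queries $\theta_k$ when $k$ is exposed. Given the schedule, the coins and the answers to these queries, the output is determined and the unexposed bits remain independent and fair.

\emph{Few bits are exposed.} Let $h_k(s)$ be the number of nodes that hold $X_k$ before iteration $s$, and let $h_\Gamma(s)=\sum_{l\in\Gamma}h_l(s)$. Two observations at the same node have already met. So $k$ can first be exposed at iteration $s$ only if the active edge joins a holder of $X_k$ to a holder of another member of $\Gamma(k)$. Given the past, this has probability at most $\bar p\,h_k(s)h_{\Gamma(k)}(s)$. Put
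\[
\Lambda_k(s)=\bar p\sum_{s'\le s}h_k(s')h_{\Gamma(k)}(s'),
\]
which is determined before iteration $s$. Then
\begin{align*}
&\Prob\big(k\text{ is exposed by time }t,\ \Lambda_k(t)\le\tfrac14\big)\\
&\quad\le\E\sum_{s\le t}\Ind_{\{\Lambda_k(s)\le1/4\}}\big(\Lambda_k(s)-\Lambda_k(s-1)\big)\le\tfrac14.
\end{align*}

We claim that, in every execution, at most $n_1/4$ free observations have $\Lambda_k(t)>1/4$. Under the hypothesis with $K$ copies there are none, since $\Lambda_k(t)\le2\bar pK^2\delta t\le1/4$.

Now assume \eqref{eq:cond}. Let $V_k$ be one plus the number of times $X_k$ is received, and let $S_\Gamma=\sum_{s\le t}h_\Gamma(s)$. Since $h_k(s)\le V_k$, we have $\Lambda_k(t)\le\bar pV_kS_{\Gamma(k)}$. Moreover, $\sum_kV_k\le n+2Bt\le3Bt$. The network thus never holds more than $nM'$ copies, so $\sum_\Gamma S_\Gamma\le nM't$. Each group has $\delta$ free members, and the Cauchy--Schwarz inequality gives
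\[
\sum_{k\text{ free}}2\sqrt{\Lambda_k(t)}\le2\sqrt{\bar p\cdot3Bt\cdot\delta nM't}\le\frac n{16}\le\frac{n_1}4.
\]
Every $k$ with $\Lambda_k(t)>1/4$ contributes more than $1$ to the left side, which proves the claim. The expected number of unexposed bits is therefore at least $n_1/2$.

\emph{Conclusion.} By \eqref{eq:hard}, each unexposed bit adds $\delta^2/4$ to the conditional variance of $t_n$. The mean square error, averaged over $\theta$, is thus at least $\delta^2n_1/8\ge\delta^2n/32$. This proves (i).

For (ii), the hypothesis also holds with $\delta=1$, and we use that dataset. Indexing the bits by group, the statistic is $\sum_jf(2j-1+\theta_j)$. With probability at least $1/2$, some bit is unexposed. Flipping that bit changes the statistic, so the conditional probability of error is then at least $1/2$. The error probability averaged over $\theta$ is therefore at least $1/4$.
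\end{proof}

\subsection{Proof of \cref{thm:sort}}

\begin{proof}
Let $v_t(k,l)$ be the probability that $(Y_k-Y_l)(R_k-R_l)<0$ after $t$ iterations, so that $v_t(k,k)=0$. The indicator of this discordance is
\[
\big|\Ind_{\{Y_k>Y_l\}}-\Ind_{\{R_k>R_l\}}\big|.
\]
An exchange between $i$ and $j$ makes $(i,j)$ concordant. For a third node $l$, it does not increase the sum of the indicators of $(i,l)$ and $(j,l)$, because pairing in sorted order minimizes the sum of absolute differences. The coin splits this sum equally in expectation. Hence $v_{t+1}\le\mathcal Pv_t$ off the diagonal, where
\begin{align*}
\mathcal Pv(k,l)=v(k,l)&+\tfrac12\sum_jp_{kj}\big(v(j,l)-v(k,l)\big)\\
&+\tfrac12\sum_jp_{lj}\big(v(k,j)-v(k,l)\big).
\end{align*}
Here $p_{kj}=0$ for non-edges. The operator $\mathcal P$ has nonnegative coefficients.

Let $\phi(k,l)=2\rho-[\mathbf L^+]_{kl}$. Since $\mathbf L^+$ is positive semidefinite, $\rho\le\phi\le3\rho$. Since $\mathbf L\mathbf L^+=\mathbf I-\mathbf J$, we have off the diagonal
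\[
\mathcal P\phi=\phi-\frac1n\le\Big(1-\frac1{3n\rho}\Big)\phi.
\]
Starting from $v_0\le\phi/\rho$, induction gives $v_t\le3e^{-t/(3n\rho)}$. The $R_k$ always form a permutation of $[n]$, so they are the ranks as soon as no pair is discordant. A union bound over the pairs finishes the proof.
\end{proof}

\end{document}
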